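# Extended linear complementarity problems that exclude an LCP minor are solvable in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complementarity condition of an Extended Linear Complementarity Problem (ELCP) is given by a family of index sets, which we call its pattern. Declaring some inequalities tight and others slack produces a minor of the pattern. Let $s$ be the size of the pattern, and let $\kappa$ be the largest order of an ordinary Linear Complementarity Problem (LCP) whose pattern occurs as a minor. We prove that the number $\tau$ of minimal ways to satisfy the complementarity condition obeys
$$2^{\kappa}\le\tau\le 2^{O(\kappa\log^6 s)},$$
whatever the sizes of the index sets. Hence an ELCP with rational data of length $N$ can be solved in time $2^{O(\kappa\log^7 s)}N^{O(1)}$. A minor-closed class of patterns therefore either contains all LCP patterns, and gives an NP-hard problem, or gives a problem solvable in quasi-polynomial time. Under the non-uniform Exponential Time Hypothesis we also show that, for every pattern, a polynomial dependence on $\tau$ is unavoidable.

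**Keywords:** extended linear complementarity problem, computational complexity, clutter minors, minimal transversals.

## 1 Introduction

### 1.1 Overview

De Schutter and De Moor [8] introduced the ELCP as a common generalization of the LCP and its many variants. Its distinguishing feature is that the complementarity condition may involve groups of inequalities of any size, overlapping in any way. They observed that the ELCP is NP-hard because it contains the LCP, and they closed by asking which subclasses can be solved efficiently.

We study this question for the subclasses obtained by restricting the groups, while the matrices and right-hand sides remain arbitrary. One might expect large overlapping groups to create new kinds of hardness, unrelated to the disjoint pairs of the LCP. Our main result is that, up to polylogarithmic factors in the exponent, they do not. If a pattern of size $s$ has $\tau$ minimal ways of being satisfied, then it has as a minor the pattern of an LCP of order $\Omega(\log\tau/\log^6 s)$ (Theorem 3.6).

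This has the following consequences for rational data.

- Every ELCP can be solved in time $2^{O(\kappa\log^7 s)}N^{O(1)}$ (Theorem 4.2).
- For a minor-closed class of patterns, the ELCP is NP-hard if the class contains every LCP pattern, and solvable in quasi-polynomial time otherwise (Theorem 4.3). If the class is also closed under omitting groups, the second case is polynomial (Theorem 4.4).
- Under the non-uniform Exponential Time Hypothesis, an arbitrary class is solvable in quasi-polynomial time if and only if $\kappa$ is polylogarithmic in $s$. Under the same hypothesis it has polynomial-size circuits, one for each pattern and input length, if and only if $\tau$ is polynomial in $s$ (Corollary 4.6).

We do not know whether the quasi-polynomial bound for minor-closed classes can be made polynomial.

The closest earlier result is a bound of Yolov [15]. It is polynomial when both $\kappa$ and the group size are fixed, but its exponent grows exponentially with the group size. Our bound does not depend on the group size.

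In Section 2 we define patterns and minors and discuss earlier work. Section 3 contains the proof of the main bound. In Section 4 we derive the algorithm and the complexity results, and Section 5 gives an example from the max algebra.

### 1.2 Notations and definitions

We write $\#X$ for the cardinality of $X$, and $X+u$ and $X-u$ for $X\cup\{u\}$ and $X\setminus\{u\}$. The symbol $\log$ denotes the logarithm to base 2. A function of $N$ is *quasi-polynomial* if it is at most $2^{(\log N)^{O(1)}}$.

An *exponential* random variable has mean 1 unless stated otherwise. The minimum of $r$ independent exponential variables, multiplied by $r$, is again exponential. If $\ell$ is exponential, then $\mathbb E[-\ln\ell]$ is Euler's constant, which is less than 1.

A set $\Omega\subseteq\{0,1\}^J$ *shatters* $I\subseteq J$ if its projection on $I$ is all of $\{0,1\}^I$. The Sauer–Shelah lemma [12] states that if $\#\Omega>\sum_{i\le e}\binom{\#J}{i}$, then $\Omega$ shatters a set with more than $e$ elements. We use it together with the standard entropy estimates
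$$\sum_{i\le k/10}\binom ki\le 2^{0.47k},\qquad \sum_{i\le k/20}\binom ki\le 2^{0.29k}. \tag{1}$$

We also use the fact that rational systems of linear inequalities can be solved in polynomial time [13].

### 1.3 The Extended Linear Complementarity Problem

The data of an ELCP are $A\in\mathbb R^{p\times n}$, $B\in\mathbb R^{q\times n}$, $c\in\mathbb R^p$, $d\in\mathbb R^q$ and a family $\Phi$ of nonempty subsets of $\{1,\dots,p\}$. A solution is a vector $x$ with
$$Ax\ge c,\qquad Bx=d,\qquad \prod_{i\in\phi}(Ax-c)_i=0\quad\text{for all }\phi\in\Phi. \tag{2}$$
An inequality need not belong to any $\phi$. In statements about running times the data are rational and $N$ is their binary length.

The LCP of order $k$ asks for $w,z\in\mathbb R^k$ with $w,z\ge0$, $w=q+Mz$ and $w_iz_i=0$ for all $i$. It is an ELCP in which $\Phi$ consists of $k$ disjoint pairs. Deciding whether an LCP has a solution is NP-complete [7].

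## 2 Complementarity patterns

### 2.1 Problem formulation

**Definition 2.1 (Pattern)** *A pattern is a finite family $\Phi$ of nonempty finite sets, called groups, considered up to renaming of the elements. Its ground set is $V=\bigcup_{\phi\in\Phi}\phi$ and its size is $s=\sum_{\phi\in\Phi}\#\phi$. A subset of $V$ is admissible if it contains no group. The number of inclusion-maximal admissible sets is denoted by $\tau=\tau(\Phi)$.*

Both $\#V$ and $\#\Phi$ are at most $s$. To avoid trivial cases we assume $s\ge2$ in all estimates. We shall often use the following immediate fact:
$$\text{if $F$ is maximal admissible and $u\in V\setminus F$, then some group $\phi\ni u$ has }\phi-u\subseteq F. \tag{3}$$

For a class $\mathcal C$ of patterns, ELCP($\mathcal C$) is the problem of solving (2) on instances whose pattern lies in $\mathcal C$.

**Property 2.2** *The solution set of (2) is the union of the $\tau$ sets*
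$$\mathcal P_F=\{x\mid Ax\ge c,\ Bx=d,\ (Ax-c)_i=0\text{ for all }i\in V\setminus F\},$$
*where $F$ runs through the maximal admissible sets. Each $\mathcal P_F$ is empty or a face of the polyhedron $\{x\mid Ax\ge c,\ Bx=d\}$.*

**Proof:** A point of the polyhedron satisfies the complementarity condition exactly when $\{i\in V\mid (Ax-c)_i>0\}$ is admissible. This holds exactly when that set lies in some maximal admissible $F$. □

The sets $V\setminus F$ are thus the minimal ways to satisfy the complementarity condition.

### 2.2 Link with the LCP

Suppose that the inequalities in $S_0$ are known to be tight and those in $S_+$ are known to be slack. The groups meeting $S_0$ are then satisfied, and the elements of $S_+$ can be removed from the other groups.

**Definition 2.3 (Minor)** *Let $S_0,S_+\subseteq V$ be disjoint, with $S_+$ admissible. The inclusion-minimal members of*
$$\{\phi\setminus S_+\mid \phi\in\Phi,\ \phi\cap S_0=\emptyset\}$$
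*form a minor of $\Phi$. The LCP pattern $\Lambda_k$ consists of $k$ disjoint pairs. We write $\kappa=\kappa(\Phi)$ for the largest $k\ge0$ such that $\Lambda_k$ is a minor of $\Phi$.*

These are the usual deletion and contraction operations for clutters. Note that $\Lambda_k$ is a minor of $\Lambda_{k'}$ whenever $k\le k'$.

**Property 2.4** *$\Lambda_k$ is a minor of $\Phi$ if and only if there are groups $\phi_1,\dots,\phi_k$ and elements $u_i\ne v_i$ of $\phi_i$ such that*
$$\bigcup_{i=1}^k(\phi_i-w_i)\ \text{ is admissible for every choice of }w_i\in\{u_i,v_i\}. \tag{4}$$
*Consequently $\tau\ge2^\kappa$.*

**Proof:** Suppose that $S_0$ and $S_+$ produce the pairs $\{u_i,v_i\}$. Choose groups with $\phi_i\setminus S_+=\{u_i,v_i\}$. A union as in (4) avoids $S_0$ and contains no complete pair, so it contains no group.

Conversely, assume (4), and let $i\ne j$. If $u_i\in\phi_j$, we could take $w_i=u_i$ and $w_j\ne u_i$, and the union would contain $\phi_i$. So $u_i\notin\phi_j$, and likewise $v_i\notin\phi_j$. Put
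$$S_+=\bigcup_i(\phi_i\setminus\{u_i,v_i\}),\qquad S_0=V\setminus\bigcup_i\phi_i.$$
Then $S_+$ is admissible and $\phi_i\setminus S_+=\{u_i,v_i\}$. By (4), every group avoiding $S_0$ contains one of these pairs. Hence the minor is $\Lambda_k$.

Finally, two different sets in (4) together contain some $\phi_i$. So the $2^k$ sets in (4) lie in different maximal admissible sets. □

If $\kappa=0$, then Property 2.4 shows that every inclusion-minimal group is a singleton, so $\tau=1$.

### 2.3 Link with earlier work

If all groups are pairs, then $\Phi$ is a graph, $\tau$ counts its maximal independent sets, and $\kappa$ is the size of its largest induced matching. In this case $\tau\le s^{O(\kappa)}$; see Balas and Yu [4] and Alekseev [1].

Yolov [15] identified $\Lambda_k$-minors, under the name matching minors, as the right notion for hypergraphs. For groups with at most $r$ elements his theorem gives
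$$\tau\le s^{O(\kappa r2^r)}.$$
For fixed $r$ this is better than our bound. For $r\ge\log s$ it says no more than the trivial bound $\tau\le2^s$. We know of no earlier subexponential bound for fixed $\kappa$ and groups of unrestricted size.

A different way to obtain subclasses is to restrict the linear constraints. Complexity classifications of that kind, for finite families of semilinear relations that include addition, are given in [5, 10].

## 3 The number of maximal admissible sets

We now bound $\tau$ in terms of $\kappa$. First we show that a large $\tau$ produces many independent binary choices. Then we turn these choices into an LCP minor by a random process. The second step is the core of the paper.

### 3.1 Free sets of switches

**Definition 3.1 (Switch)** *A switch is a pair $(\phi,y)$ with $y\in\phi\in\Phi$. Its side 0 is $\{y\}$ and its side 1 is $\phi-y$. A set of switches is free if every selection of one side from each switch has an admissible union. We denote by $\nu$ the largest cardinality of a free set.*

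There are $s$ switches. The next proof adapts the counting argument of Alon, Ben-David, Cesa-Bianchi and Haussler [2]; see also [3].

**Property 3.2** $\log\tau\le2\nu\log^2s$.

**Proof:** Let $\mathcal F$ be a nonempty family of maximal admissible sets. Say that $\mathcal F$ *supports* a set of switches if, for every selection of sides, the union lies in a member of $\mathcal F$. Let $g(\mathcal F)$ count the supported sets, including the empty one. We show by induction on $f=\#\mathcal F$ that
$$g(\mathcal F)\ge f^{1/\log s}.$$

This is clear for $f=1$, so let $f\ge2$. For distinct $G,F\in\mathcal F$ there is an element $y\in G\setminus F$. By (3) there is then a switch with side 0 in $G$ and side 1 in $F$. Hence there is a switch for which the subfamilies $\mathcal F_0$ and $\mathcal F_1$ of members containing side 0 and side 1 satisfy
$$\#\mathcal F_0\cdot\#\mathcal F_1\ge f(f-1)/s.$$
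These subfamilies are disjoint and nonempty. So each has at most $f-1$ members, and therefore at least $f/s$ members.

A set supported by $\mathcal F_0$ or $\mathcal F_1$ does not contain this switch and is supported by $\mathcal F$. If it is supported by both, then $\mathcal F$ still supports it after the switch is added. Thus
$$g(\mathcal F)\ge g(\mathcal F_0)+g(\mathcal F_1)\ge2(f/s)^{1/\log s}=f^{1/\log s}.$$

Supported sets are free. Taking for $\mathcal F$ all maximal admissible sets gives $\tau^{1/\log s}\le(s+1)^\nu\le s^{2\nu}$. □

Freeness is much weaker than (4), where both alternatives miss only one element of a group.

**Example 3.3** Take disjoint groups $\{y_t,b_t,b_t'\}$ for $t=1,\dots,e$. For all $t\ne t'$, add the four groups consisting of $y_t$, $y_{t'}$, one of $b_t,b_t'$ and one of $b_{t'},b_{t'}'$.

The $e$ switches $(\{y_t,b_t,b_t'\},y_t)$ form a free set. Yet no two of the triples satisfy (4), whichever pairs are chosen in them. The minor $\Lambda_{e-1}$ appears elsewhere: take $S_+=\{y_1,b_1\}$ and $S_0=\{b_1',\dots,b_e'\}$. □

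In this example one switch is sacrificed, after which new groups take over the role of the triples. In general, further groups may obstruct these in turn. We must show that this cannot go on for long, and that the sacrificed switches do not destroy the others. We begin with a tool for the second point.

### 3.2 Stability under removal of a switch

Let $T$ be a map defined on the admissible sets. We call $T$ *certified* if every value $\theta$ has an associated set $Z_\theta\subseteq V$ such that
$$T(X)=\theta\ \Longrightarrow\ Z_\theta\subseteq X\ \text{ and }\ T(X')=\theta\text{ whenever }Z_\theta\subseteq X'\subseteq X.$$
Put $\lambda=4\log s$.

**Property 3.4** *Let $Y$ be a free set of $e\ge1$ switches. Select a side of each switch independently and uniformly, and independently choose $t\in Y$ uniformly. Let $X^+$ be the union of all selected sides, and let $X^-$ be the union of the selected sides of the switches other than $t$. If $T$ is certified and has at most $2^h$ values, then*
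$$\Pr[T(X^-)\ne T(X^+)]\le\frac{\lambda h+1}{e}.$$

**Proof:** Call an element *narrow* if it lies in sides of at most $\lambda$ switches of $Y$, and *wide* otherwise. Given a selection $\sigma\in\{0,1\}^Y$, call an element *single* if it lies in exactly one selected side.

The two sides of a switch are disjoint. So an element that occurs in $r>\lambda$ switches is single with probability $r2^{-r}\le2^{-r/2}\le1/s$. The expected number of wide single elements is therefore at most 1.

For $Z\subseteq V$, let $\chi_Z(\sigma)$ count the switches whose selected side contains a narrow single element of $Z$. Then
$$\sum_{\sigma:\ Z\subseteq X^+(\sigma)}2^{\chi_Z(\sigma)/\lambda-e}\le1. \tag{5}$$
This is the satisfiability coding inequality of Paturi, Pudlák and Zane [11], whose proof we recall.

Generate a selection by treating the switches in uniformly random order. Call the current switch *forced* if one of its sides contains an element of $Z$ that lies in no side selected so far and in no side of a later switch. In that case select the side containing the first such element. Otherwise toss a fair coin.

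Fix $\sigma$ with $Z\subseteq X^+(\sigma)$. As long as the earlier choices agree with $\sigma$, so does a forced choice. A switch counted by $\chi_Z(\sigma)$ is forced if it comes last among the switches containing its narrow single element, which has probability at least $1/\lambda$. By Jensen's inequality, $\sigma$ is generated with probability at least $2^{\chi_Z(\sigma)/\lambda-e}$. This proves (5).

Now put $\chi(\sigma)=\chi_{Z_\theta}(\sigma)$ with $\theta=T(X^+(\sigma))$. Summing (5) over the values $\theta$ gives $\mathbb E\,2^{\chi/\lambda}\le2^h$, and so $\mathbb E\chi\le\lambda h$.

If $T(X^-)\ne\theta$, then $Z_\theta\not\subseteq X^-$, so the selected side of $t$ contains a single element of $Z_\theta$. The expected number of switches with this property is at most $\lambda h+1$. □

### 3.3 From a free set to an LCP minor

**Proposition 3.5** *There is an absolute constant $K$ such that $\nu\le K\kappa\log^4s$ whenever $\kappa\ge1$.*

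**Proof:** Put
$$\delta=\frac1{80},\qquad L=\ln\frac s\delta,\qquad R=\left\lceil\frac{2\ln s+1}{\delta\ln(1+\delta/L)}\right\rceil,$$
$$k=100\kappa,\qquad D=kR,\qquad h=2D\log(2s).$$
Then $R=O(\log^2s)$ and $\lambda h=O(\kappa\log^4s)$. It suffices to derive a contradiction from the assumption
$$\nu\ge D+\frac{2(\lambda h+1)}{\delta}. \tag{6}$$

Fix a free set of switches $(\phi_t,y_t)$, $t=1,\dots,\nu$, and write $C_t=\phi_t-y_t$. Each $C_t$ is nonempty, because $\{y_t\}$ is admissible. Fix also an ordering of the groups.

Give each switch $t$ a uniform random sign $\sigma_t\in\{0,1\}$ and exponential labels $\ell_t(w)$, $w\in C_t$. All these variables are independent. With probability 1 the labels are distinct, and we assume that they are.

*Proposals.* Let $X$ be admissible and let $t$ be a switch.

- A group $\phi$ is *eligible* if $\phi\subseteq X\cup\phi_t$. The group $\phi_t$ itself is always eligible.
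- The *petal* of an eligible group $\phi$ is $\phi\setminus(X+y_t)$, which is a subset of $C_t$.
- The *value* of $\phi$ is the smallest label $\ell_t(w)$ on its petal, or $\infty$ if the petal is empty.

Let $a_t(X)$ be the largest value, and let $\phi$ be the first eligible group attaining it. If $a_t(X)<\infty$, let $v$ be the element of $C_t$ with label $a_t(X)$; it lies in the petal of $\phi$. The *proposal* of $t$ at $X$ consists of $\phi$ and, when defined, $v$. It is *proper* if $v$ is defined and $y_t\in\phi$. A proper proposal offers the two sets
$$Q^0=\phi-v,\qquad Q^1=\phi-y_t.$$
When $X$ grows, eligible groups stay eligible and their values do not decrease.

*The process.* Independently of the signs and labels, choose a uniformly random sequence $t_0,t_1,\dots,t_D$ of distinct switches. Let $X_0$ be the union of the sides $\sigma_t$ of all switches $t$ outside this sequence. By freeness, $X_0$ is admissible.

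There are $R$ rounds of $k$ steps. Round $j$ starts with the current set $X_{j-1}$ and treats the switches $t_{(j-1)k+1},\dots,t_{jk}$ in turn. The step for switch $t$ is as follows.

1. Take the proposal of $t$ at $X_{j-1}$, the set at the start of the round.
2. If the proposal is proper, test whether the union of the current set and $Q^{\sigma_t}$ is admissible.
3. If it is, replace the current set by this union and call the step a *success*. In all other cases keep the current set and call the step a *failure*.

The current set at the end of round $j$ is $X_j$. Thus $X_0\subseteq\dots\subseteq X_R$, and all these sets are admissible. The switch $t_0$ takes no part in the process. We use it to measure how a fresh switch would fare.

**Part 1: with probability at least $1-\delta$, both $X_R+y_{t_0}$ and $X_R\cup C_{t_0}$ are admissible.**

Condition on $t_1,\dots,t_D$ and on their signs and labels. The process can now be run deterministically from any admissible initial set $X$. Let $T(X)$ record all proposals and the outcomes of all tests. For a failed test, it also records the first group contained in the tested union.

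Each proposal and each test has at most $2s$ possible outcomes, so $T$ has at most $(2s)^{2D}=2^h$ values. At any moment the current set is $X\cup W$, where $W$ is the union of the sets added so far. The record up to that moment determines $W$.

We claim that $T$ is certified. For a record $\theta$, let $Z_\theta$ be the union of the following sets:

- for each proposal, of a switch $t$ with group $\phi$ and value $a$, the set
 $$\phi\setminus\bigl(W\cup\{y_t\}\cup\{w\in C_t\mid\ell_t(w)\ge a\}\bigr),$$
 where $W$ is taken at the start of the round;
- for each failed test, of a set $Q$ with recorded group $\psi$, the set $\psi\setminus(W\cup Q)$, where $W$ is taken just before the test.

If $T(X)=\theta$, then $Z_\theta\subseteq X$. Let $Z_\theta\subseteq X'\subseteq X$, and compare the two runs by induction on time.

In the run from $X'$, the recorded group of a proposal is still eligible and has value at least $a$. No group has become eligible or gained in value. So the proposal is the same. A successful test still succeeds. In a failed test, $\psi$ is still contained in the union and no earlier group is. Hence $T(X')=\theta$, which proves the claim.

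Apply Property 3.4 to the $\nu-D$ switches other than $t_1,\dots,t_D$, with $t=t_0$. Then $X^-=X_0$. If $T(X^-)=T(X^+)$, both runs end with the same $W$. In that case the admissible set $X^+\cup W$ contains both $X_R$ and side $\sigma_{t_0}$ of $t_0$.

By (6), the union of $X_R$ and side $\sigma_{t_0}$ is therefore inadmissible with probability at most $\delta/2$. The sign $\sigma_{t_0}$ is uniform and independent of $(t_0,X_R)$, so Part 1 follows.

**Part 2: few rounds are bad.**

Call round $j$ *bad* if the proposal of $t_0$ at $X_{j-1}$ is not proper, or if one of the two sets it offers has an inadmissible union with $X_j$. We show that the expected number of bad rounds is at most $4\delta R$.

Condition on everything except the labels of $t_0$. This fixes $X_0,\dots,X_R$. Write $y$, $C$ and $\ell$ for $y_{t_0}$, $C_{t_0}$ and $\ell_{t_0}$. The outcomes excluded in Part 1 contribute at most $\delta R$ to the expectation, so assume that $X_R+y$ and $X_R\cup C$ are admissible.

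At each $X_j$, every eligible group then contains $y$ and has a nonempty petal. So all proposals of $t_0$ are proper, and the numbers $a_j=a_{t_0}(X_j)$ satisfy
$$\min_C\ell\le a_0\le a_1\le\dots\le a_R\le\max_C\ell. \tag{7}$$

Fix $j$. Let $(\phi,v)$ be the proposal at $X_{j-1}$, and let $P$ be the petal of $\phi$. The set $X_j\cup(\phi-y)$ lies in $X_R\cup C$ and is admissible. So if round $j$ is bad, then $X_j\cup(\phi-v)$ contains a group. That group is eligible at $X_j$, and its petal is a nonempty subset of $P-v$. Hence
$$\text{round $j$ bad}\ \Longrightarrow\ \#P\ge2\ \text{ and }\ a_j\ge\min_{P-v}\ell. \tag{8}$$

We now bound the probabilities of two exceptional events.

(a) *The event $\#P\cdot a_{j-1}>L$ has probability at most $\delta$.* For each fixed eligible group, its value multiplied by the size of its petal is exponential. A union bound over the groups gives $se^{-L}=\delta$.

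(b) *The event that $\#P\ge2$ and $\min_{P-v}\ell<a_{j-1}+\delta/\#P$ has probability at most $\delta$.* For $w\in C$, put $U_w=\{w'\in C\mid\ell(w')>\ell(w)\}$. We have $v=w$ exactly when $(X_{j-1}+y)\cup U_w$ is admissible and becomes inadmissible on adding $w$. In that case $\phi$ is the first group in the enlarged set. So $U_w$ determines whether $v=w$ and, if so, it determines $P$, with $P-w\subseteq U_w$.

Given $\ell(w)$ and $U_w$, the differences $\ell(w')-\ell(w)$ for $w'\in U_w$ are independent exponential variables. The conditional probability that one of those with $w'\in P-w$ is less than $\delta/\#P$ is at most $\delta$. Summing over the disjoint events $v=w$ proves (b).

If round $j$ is bad and neither event occurs, then (8) gives
$$a_j\ge a_{j-1}+\frac\delta{\#P}\ge a_{j-1}\Bigl(1+\frac\delta L\Bigr).$$
By (7), the number of such rounds is at most $\ln(\max_C\ell/\min_C\ell)/\ln(1+\delta/L)$. Moreover,
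$$\mathbb E\ln\max_C\ell\le\ln\mathbb E\sum_{w\in C}\ell(w)=\ln\#C,\qquad \mathbb E\bigl[-\ln\min_C\ell\bigr]\le\ln\#C+1.$$
By the choice of $R$, the expected number of such rounds is at most $\delta R$. The events (a) and (b) contribute at most $2\delta R$. Together with the excluded outcomes, this gives $4\delta R$.

**Part 3: some round has few failures.**

By Part 2 there is a fixed index $j$ such that round $j$ is bad with probability at most $4\delta=1/20$.

Consider the step for a switch $t_i$ in this round. Interchanging $t_0$ and $t_i$ preserves the distribution of the experiment. It changes neither $X_0$ nor any earlier step. So the probability that this step fails equals the probability that $t_0$ would fail in its place.

The current set at that moment lies in $X_j$, so a failure of $t_0$ would make round $j$ bad. Hence the expected number of failures in round $j$ is at most $k/20$.

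**Part 4: this round yields an LCP minor.**

Fix all random choices except the $k$ signs used in round $j$, in such a way that the conditional expected number of failures is at most $k/20$. Now $X_{j-1}$ and the $k$ proposals of the round are fixed, since they do not depend on these signs.

By Markov's inequality, at least $2^{k-1}$ sign vectors lead to at most $k/10$ failures. For each of them choose a set of exactly $9k/10$ successful steps. By (1), some set $J$ is chosen at least $2^{0.53k-1}$ times. The restrictions of these sign vectors to $J$ form a set $\Omega\subseteq\{0,1\}^J$ with
$$\#\Omega\ge2^{0.43k-1}>2^{0.29k}.$$
By (1) and the Sauer–Shelah lemma, $\Omega$ shatters a set $I\subseteq J$ with $\#I>k/20$.

The proposals of the steps in $I$ are proper. Each offers two sets obtained from one group by removing one of two distinct elements. Every choice of one offered set for each step in $I$ occurs in a run in which all these steps succeed, so the union of the chosen sets is admissible.

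This is condition (4). Property 2.4 gives $\kappa\ge\#I>k/20=5\kappa$, a contradiction. □

### 3.4 The main bound

**Theorem 3.6** *There is an absolute constant $K'$ such that every pattern of size $s\ge2$ satisfies*
$$\kappa\le\log\tau\le K'\kappa\log^6s.$$

**Proof:** The lower bound is Property 2.4. If $\kappa=0$, then $\tau=1$. Otherwise combine Property 3.2 with Proposition 3.5. □

**Remarks:**

1. Some logarithmic factor is necessary. For $k$ disjoint groups of size $r\ge2$ we have $\kappa=k$ and $\log\tau=\kappa\log(s/\kappa)$.
2. By Property 2.2, the solution set of any ELCP is a union of at most $2^{K'\kappa\log^6s}$ faces, however many variables and further constraints it has.
3. The theorem can also be read as a statement about monotone Boolean functions. Suppose that such a function has a monotone disjunctive normal form with $s$ literals, and that no assignment of constants turns it into $x_1y_1\vee\dots\vee x_ky_k$. Then it has a conjunctive normal form with $2^{O(k\log^6s)}$ clauses.

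## 4 An algorithm and the complexity of subclasses of the ELCP

### 4.1 Find all maximal admissible sets

The maximal admissible sets can be listed by a majority argument of the kind used for monotone dualization by Boros and Makino [6]. We include a version that gives the bound we need. A *piece* is a side of a switch, so there are at most $2s$ pieces.

**Algorithm 1: list the maximal admissible sets**

**Input:** a pattern $\Phi$.

**Initialization:** let $\mathcal G$ consist of one maximal admissible set, found greedily.

**Main loop:** for every admissible union $W$ of at most $\lfloor\log\#\mathcal G\rfloor+1$ pieces, do the following.

1. Put $\mathcal G_W=\{G\in\mathcal G\mid W\subseteq G\}$.
2. Let $M_W$ consist of $W$ and all elements that lie in more than half of the members of $\mathcal G_W$.
3. If $M_W$ is admissible, extend it greedily to a maximal admissible set. If that set is new, add it to $\mathcal G$ and restart the main loop.

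**Output:** $\mathcal G$, once a complete pass has added nothing.

**Property 4.1** *Algorithm 1 lists all maximal admissible sets in time $s^{O(1+\log\tau)}$.*

**Proof:** There are at most $\tau$ passes, and each examines at most $(2s+1)^{\log\tau+1}$ unions. This gives the time bound.

Suppose that a maximal admissible set $F$ is missing from the output. Consider any $W\subseteq F$ examined in the last pass. The family $\mathcal G_W$ is nonempty, since otherwise $M_W=W$ would have produced a new set. We show that adding one piece contained in $F$ to $W$ at least halves $\#\mathcal G_W$.

If $M_W$ is inadmissible, there is an element $u\in M_W\setminus F$. Add a piece $\phi-u\subseteq F$ given by (3). The members of $\mathcal G_W$ that contain this piece omit $u$, so they make up less than half.

If $M_W$ is admissible, its extension $G$ belongs to $\mathcal G$, so there is an element $u\in F\setminus G$. Add the piece $\{u\}$. Since $u\notin M_W$, at most half of the members of $\mathcal G_W$ contain it.

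Starting from $W=\emptyset$, after at most $\lfloor\log\#\mathcal G\rfloor+1$ additions we reach an examined set with $\mathcal G_W=\emptyset$. This is a contradiction. □

**Theorem 4.2** *There is a deterministic algorithm that, given an ELCP with rational data of length $N$, finds a solution or shows that none exists in time*
$$2^{O(\kappa\log^7s)}N^{O(1)}.$$
*Within the same time it describes the whole solution set as a union of faces, each given by linear constraints. The algorithm need not be given $\kappa$.*

**Proof:** Run Algorithm 1 and test each set $\mathcal P_F$ of Property 2.2 by linear programming. The time bound follows from Property 4.1 and Theorem 3.6. □

### 4.2 Minor-closed classes

A class is *minor-closed* if it contains all minors of its members. This means that it is preserved when one branches on whether an inequality is tight.

**Theorem 4.3** *Let $\mathcal C$ be a minor-closed class of patterns. If $\mathcal C$ contains $\Lambda_k$ for every $k$, then ELCP($\mathcal C$) is NP-hard. Otherwise ELCP($\mathcal C$) can be solved in time $2^{O(\log^7N)}$, with a constant depending on $\mathcal C$.*

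**Proof:** In the first case the problem contains the LCP, which is NP-hard [7]. In the second case some $\Lambda_k$ is missing. Then $\kappa<k$ throughout $\mathcal C$, and Theorem 4.2 applies. □

So, unless every problem in NP can be solved in quasi-polynomial time, containing the LCP is the only way for a minor-closed class to be NP-hard.

If groups may also be omitted, obstructions like those of Example 3.3 can simply be discarded. An elementary argument then gives polynomial time.

**Theorem 4.4** *Let $\mathcal C$ be closed under taking minors and subfamilies. If some $\Lambda_k$ is not in $\mathcal C$, then ELCP($\mathcal C$) can be solved in polynomial time. Otherwise it is NP-hard.*

**Proof:** Hardness follows as before. Suppose that $\Lambda_k\notin\mathcal C$, and let $F$ be a maximal admissible set of a pattern in $\mathcal C$. For each $u\in V\setminus F$ choose a group $\phi_u$ as in (3), and put $Z=\bigcup_u(\phi_u-u)$. Then
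$$F=\{i\in V\mid Z+i\text{ is admissible}\}. \tag{9}$$

Take a minimal $U\subseteq V\setminus F$ with $Z=\bigcup_{u\in U}(\phi_u-u)$. By minimality, each of these sets $\phi_u-u$ has an element $v_u$ that lies in none of the others. Neither $u$ nor $v_u$ belongs to $\phi_{u'}$ for $u'\in U-u$. So the pairs $\{u,v_u\}$ satisfy (4) in the pattern $\{\phi_u\mid u\in U\}$. This pattern belongs to $\mathcal C$, and hence $\#U<k$.

All maximal admissible sets are therefore found by applying (9) to the at most $(s+1)^k$ unions of fewer than $k$ sets $\phi-u$, and discarding inadmissible results. Property 2.2 completes the algorithm. □

### 4.3 Arbitrary classes

We finally show that, for each individual pattern, the dependence on $\tau$ cannot be avoided by some other method. This requires the following non-uniform form of the Exponential Time Hypothesis [9].

> **(H)** There is a $\gamma_0>0$ such that, for all sufficiently large $r$, every Boolean circuit that decides satisfiability of 3-CNF formulas in $r$ variables has at least $2^{\gamma_0r}$ gates.

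Let $\operatorname{cc}(\Phi,N)$ be the size of a smallest Boolean circuit that decides solvability of all ELCPs with pattern $\Phi$ and length at most $N$. The circuit may depend arbitrarily on $\Phi$.

**Theorem 4.5** *Assume (H). There are constants $\beta,\gamma>0$ such that, for every pattern of size $s\ge2$ and every $N\ge s^\beta$,*
$$\tau^\gamma-s^\beta\le\operatorname{cc}(\Phi,N)\le\tau N^\beta.$$
*The upper bound holds without (H), and for all $N\ge s$.*

**Proof:** For the upper bound, build the list of maximal admissible sets into the circuit and use Property 2.2. The lower bound takes three steps.

First we construct an ELCP with pattern $\Phi$ that selects a maximal admissible set. Use variables $0\le x_i\le1$ for $i\in V$, and impose $\Phi$ on the inequalities $x_i\ge0$. For every switch $(\phi,i)$ add a variable $z_{\phi,i}\ge0$, and require
$$z_{\phi,i}\le x_l\quad(l\in\phi-i),\qquad x_i+\sum_{\phi\ni i}z_{\phi,i}\ge1\quad(i\in V).$$
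If $x_i>0$, complementarity forces every $z_{\phi,i}$ to vanish, so $x_i=1$. If $x_i=0$, then some $z_{\phi,i}$ is positive, so $\phi-i$ lies in the support of $x$. Hence $x$ is the indicator vector of a maximal admissible set. By (3), every such vector extends to a solution.

Next we add further linear constraints that evaluate a Boolean circuit on $x$. A NAND gate with inputs $\xi,\eta\in\{0,1\}$ and output $\zeta$ is described exactly by
$$0\le\zeta\le1,\qquad\zeta\ge1-\xi,\qquad\zeta\ge1-\eta,\qquad\zeta\le2-\xi-\eta.$$
We require the output of the circuit to be 1. The resulting ELCP still has pattern $\Phi$. It is solvable exactly when the circuit accepts some maximal admissible set.

Finally we use hashing as in Valiant and Vazirani [14]. Put $r=\lfloor\log\tau\rfloor\le s$. A uniformly random affine map $\mathbb F_2^V\to\mathbb F_2^r$ has pairwise independent values. So the number of maximal admissible sets sent to a given point has mean $\mu=\tau/2^r\ge1$ and second moment at most $\mu+\mu^2$. It is therefore positive with probability at least $1/2$. By a union bound, there are affine maps $H_1,\dots,H_{r+1}$ such that the images of the maximal admissible sets under these maps together cover $\mathbb F_2^r$.

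A 3-CNF formula $\Psi$ in $r$ variables is then satisfiable exactly when $\bigvee_j\Psi(H_j(x))$ accepts some maximal admissible set. With $\Phi$ and the maps built in, a circuit of size $s^{O(1)}$ converts $\Psi$ into an ELCP with pattern $\Phi$ and length $s^{O(1)}$.

For a suitable constant $\beta$ and all sufficiently large $\tau$, hypothesis (H) now gives
$$\operatorname{cc}(\Phi,N)+s^\beta\ge2^{\gamma_0r}\ge\tau^{\gamma_0/2}.$$
Enlarging $\beta$ covers the remaining bounded values of $\tau$. □

**Corollary 4.6** *Assume (H), and let $\mathcal C$ be any class of patterns.*

1. *The size $\operatorname{cc}(\Phi,N)$ is polynomial in $N$, uniformly for $\Phi\in\mathcal C$ and $N\ge s$, if and only if $\tau\le s^{O(1)}$ on $\mathcal C$. In particular, this condition is necessary for a polynomial time algorithm.*
2. *ELCP($\mathcal C$) can be solved in quasi-polynomial time if and only if $\kappa\le(\log 2s)^{O(1)}$ on $\mathcal C$.*

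**Proof:** An algorithm yields circuits of size polynomial in its running time and input length. So the first statement follows from Theorem 4.5. In the second statement, sufficiency is Theorem 4.2, and necessity follows from Theorem 4.5 and $\tau\ge2^\kappa$. □

## 5 Example: max-algebraic equalities with shared terms

In the max algebra, $\oplus$ denotes the maximum and a monomial is an affine function $M_i(x)$. Consider a system of polynomial equalities whose terms are drawn from a common list:
$$\bigoplus_{i\in\phi}M_i(x)=0\qquad\text{for all }\phi\in\Phi. \tag{10}$$
By the translation used in [8], this is an ELCP with inequalities $-M_i(x)\ge0$ and pattern $\Phi$. Adding polynomial inequalities $\bigoplus_lM_l'(x)\le0$ does not change the pattern.

If no term is shared, then $\kappa$ is the number of equalities with at least two terms. Shared terms can make $\kappa$ much smaller.

**Example 5.1** Let the groups be the bases of a matroid of positive rank, so that the admissible sets are the non-spanning sets. Then $\kappa\le1$.

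Indeed, suppose that two bases $\phi_1,\phi_2$ satisfy (4). The matroid hyperplane spanned by $\phi_1-u_1$ must contain both $\phi_2-u_2$ and $\phi_2-v_2$. It then contains the basis $\phi_2$, which is impossible. □

In this example the maximal admissible sets are the hyperplanes of the matroid. Each is spanned by a set $\phi-u$, so one sees directly that $\tau\le s$. Theorem 4.2 needs no such structure. Every rational system (10) with bounded $\kappa$ can be solved in quasi-polynomial time, however many equalities it has and however many terms they contain.

## 6 Conclusions and Future Research

We have shown that the logarithm of the number of minimal ways to satisfy a complementarity condition equals the order of its largest LCP minor, up to a polylogarithmic factor. This gives an algorithm for the ELCP whose running time is governed by that order. It also divides the minor-closed classes of patterns into NP-hard and quasi-polynomial ones.

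The main remaining question is whether $\tau\le s^{f(\kappa)}$ for some function $f$. By Corollary 4.6, under (H) this is equivalent to asking whether every minor-closed class that excludes an LCP pattern has polynomial-size circuits. We know of no pattern that rules out even $\tau\le s^{O(\kappa)}$. It would also be useful to find a large LCP minor without first listing the maximal admissible sets.
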